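\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Sharp group sizes for mean-shift least squares model averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines which model dimensions guarantee that the mean-shift Mallows model average (MSA) estimator of \cite{mt2019} has lower finite sample risk than least squares.
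We consider nested models with independent homoskedastic Gaussian errors, where the largest model spans the constant.
We give a necessary and sufficient condition on the dimensions for dominance to hold in every such design.
With known variance, at least three models, and regressors added in groups of equal size, the groups must have at least eight members, whereas four suffice without the shift.
The guarantee does not extend to two or more shift variables fitted jointly with the weights.
With at least three models, it then fails however large the groups are and however the penalty is scaled.

\bigskip\noindent
{\em Keywords}: Model averaging, Mallows criterion, Stein estimation, minimaxity.
\end{abstract}

\section{Introduction}
A basic requirement of a model averaging estimator is that it do no worse than least squares on all of the regressors.
\cite{hansen2014} showed that the Mallows model average (MMA) estimator of \cite{hansen2007} meets this requirement when nested models add their regressors in groups of at least four.
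To remove location bias, \cite{mt2019} enlarge the averaging problem by one dimension, choosing a common constant together with the weights.
They argue that the resulting mean-shift (MSA) estimator is asymptotically optimal, and report that it improves on MMA throughout their simulations.
In this paper, we find what the extra dimension costs in finite samples under Gaussian errors.
We also show that a second extra dimension can destroy dominance at every group size.

Adding a constant to a combination of forecasts goes back to \cite{granger1984}.
Most theory for Mallows weights compares the estimator with the best fixed weights, either asymptotically \citep{hansen2007,wan2010} or through oracle inequalities \citep{peng2023,peng2026}.
These comparisons carry remainder terms, so they do not decide dominance.

Results on dominance come from the link with Stein estimation.
\cite{blaker1999} treated two nested models, \cite{hansen2014} treated any number in the Gaussian limit experiment, and \cite{zhang2016} gave a finite sample version with an estimated variance.
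With two models and a constant orthogonal to the smaller one but spanned by the larger, MSA shrinks toward the sample mean, as in \cite{lindley1962}.
The analysis of many models rests on the fact that the MMA criterion is a sum over orthogonal groups, which makes its minimization an isotonic regression \citep[see also][]{beran1998,chen2023}.
A common shift couples the groups, and we know of no earlier dominance result for the coupled problem.

Our main contribution is an exact condition for this problem.
Suppose that the variance is known, that the models have dimensions $k_1<\dots<k_M$, and that the largest spans the constant.
Let $g$ be the smallest increment $k_m-k_{m-1}$ with $1<m<M$.
Then MSA dominates least squares in every design if and only if
\[
\left(1-\frac2g\right)(k_M-k_m)\ \ge\ 2(M-m)+4\qquad\text{for all } m<M .
\]
For equal groups and $M\ge3$, the threshold is eight.
The theorem also covers independently estimated variances and rescaled penalties.
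Our second result is that, for $M\ge3$ and $d\ge2$ shift variables, there is no threshold.
If $k_1<d$ and the last two groups have at least $d$ members each, dominance fails for almost every choice of shift variables within the largest model.
The cause is the joint minimization: with known variance, groups of $4+2d$ suffice if the shift is fitted after the weights.

Section~\ref{sec:setup} sets out the model and the benchmark.
Section~\ref{sec:risk} derives the risk and proves the two results.
Section~\ref{sec:finite} shows that groups of seven also fail in ordinary random designs, and compares MSA with MMA.

\section{Model averaging with a mean shift}\label{sec:setup}
We condition on the regressors and observe
\[
Y=\mu+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n).
\]
The mean $\mu\in\R^n$ is arbitrary, so every model may be misspecified.
There are $M\ge2$ nested models, with column spaces $V_1\subset\dots\subset V_M$, dimensions $0<k_1<\dots<k_M\le n$, and projection matrices $P_m$.
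We refer to these spaces as the design.
Put $E_1=P_1$ and, for $m\ge2$,
\[
E_m=P_m-P_{m-1},\qquad g_m=k_m-k_{m-1}.
\]
We call the range of $E_m$ group $m$, and write $\Pi_S$ for the orthogonal projection onto a subspace $S$.

Let $H_n$ be the unit simplex in $\R^M$, let $P(W)=\sum_mw_mP_m$, and let $U\subset\R^n$ be a $d$-dimensional space of shifts.
The estimator is $\hat\mu_U=P(\hat W)Y+\hat a$, where $(\hat W,\hat a)$ minimizes
\[
C_n(W,a)=\|Y-P(W)Y-a\|^2+2\hat\sigma^2\sum_{m=1}^Mw_mk_m
\]
over $H_n\times U$.
MMA has $U=\{0\}$, and MSA has $U=\R\one$.
The risk of an estimator $\hat\mu$ is $\E\|\hat\mu-\mu\|^2$.

We assume that $\hat\sigma^2=\lambda\sigma^2$, where $\lambda>0$ is independent of $P_MY$ and has a fixed law with $\E\lambda^2<\infty$.
Only
\[
\gamma=\E\lambda^2/\E\lambda
\]
will matter.
A known variance, as in \cite{mt2019}, gives $\gamma=1$, and a nonrandom $\lambda$ rescales the penalty.
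If $k_M<n$ and $\mu$ is restricted to $V_M$, we may take $\hat\sigma^2=\|Y-P_MY\|^2/c$, for which $\gamma=(n-k_M+2)/c$.
For that choice, statements about every $\mu$ refer to $\mu\in V_M$.

The benchmark is least squares on $V_M+U$.
For MSA, only the case $\one\in V_M$ needs study.
If $\one\perp V_M$, then MSA is MMA plus the sample mean, and the results for MMA apply.
If $\one$ is neither in $V_M$ nor orthogonal to it, dominance is impossible.
To see this, take $\mu=A\mu_0$ with $\mu_0=(I-P_M)\one$.
Then $P(W)\mu=0$ for every $W$, so
\[
\|\hat\mu_U-\mu\|\ge A\|(I-\Pi_U)\mu_0\|-2\|\varepsilon\|.
\]
Since $\mu_0\notin\R\one$, the risk diverges as $A\to\infty$, while the benchmark has risk $(k_M+1)\sigma^2$.

We therefore assume $U\subset V_M$, except in Proposition~\ref{prop:mma}.
For MSA, this holds when the largest model has an intercept or a full set of dummies, or is saturated.
If the smallest model already spans $\one$, then $\hat a=0$ and MSA equals MMA.
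Least squares has constant risk and is minimax over $\mu\in V_M$, so our results also decide minimaxity.

\section{Risk of mean-shift averaging}\label{sec:risk}
By scaling, we take $\sigma=1$.
The component of $Y$ orthogonal to $V_M$ adds a constant to the residual sum of squares, and that of $\mu$ adds the same amount to both losses.
We thus work inside $V_M$, and write $y=\mu+\varepsilon$ for the projected data, with $y_m=E_my$.

\subsection{Criterion}
Introduce the cumulative weights $t_m=w_1+\dots+w_{m-1}$, so that $0=t_1\le t_2\le\dots\le t_M\le1$, and put
\[
T=I-P(W)=\sum_mt_mE_m,\qquad \tau=\tr T,\qquad Q=I-\Pi_U .
\]
Then
\begin{equation}\label{eq:sums}
\tau=\sum_{m<M}w_m(k_M-k_m),\qquad \sum_mt_m=\sum_{m<M}w_m(M-m),\qquad t_M=\sum_{m<M}w_m .
\end{equation}
The best shift for given weights is $a=\Pi_UTy$.
Up to a constant, the criterion becomes
\begin{equation}\label{eq:crit}
\|QTy\|^2-2\lambda\tau .
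\end{equation}
Let $r=QTy=Ty-a$ be the residual at a minimizer.
Since $\hat\mu_U=y-r$, the risk in excess of least squares is
\[
D(\mu)=\E\|r\|^2-2\E\ip{\varepsilon}{r}.
\]

Let $\Omega$ be the open set of $y$ for which $y_2,\dots,y_M$ are nonzero and their span meets $U$ only at zero.
On $\Omega$, \eqref{eq:crit} is strictly convex in $(t_2,\dots,t_M)$.
The complement of $\Omega$ is null if $d=0$.
It is also null if $U=\R u$ and all $g_m\ge2$, because $u\in\spn(y_2,\dots,y_M)$ forces some $y_m$ to be parallel to a fixed nonzero vector $E_mu$.

\begin{lemma}\label{lem:basic}
(i) The residual $r$ and the trace $\tau$ are unique, and $\|r\|^2\le\lambda\tau\le\lambda k_M$.

(ii) For any fixed matrix $N$, $\E[\ip{\varepsilon}{Nr}\mid\lambda]=\E[\dv(Nr)\mid\lambda]$.

(iii) If the complement of $\Omega$ is null, then $\E\|r\|^2<\gamma\,\E\tau$.
\end{lemma}

{\it Proof of} (i):
The criterion is strictly convex in $QTy$ and linear in $\tau$, so $r$, and hence $\tau$, is unique.
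The point $\theta t$ is feasible for $0\le\theta\le1$.
The derivative of \eqref{eq:crit} in $\theta$ at $\theta=1$, which is $2\|r\|^2-2\lambda\tau$, is therefore nonpositive.

{\it Proof of} (ii):
Fix $\lambda$.
The map $y\mapsto Nr$ is bounded by (i), and is continuous by uniqueness and compactness of the simplex.
It is semialgebraic by the Tarski--Seidenberg theorem.
On lines parallel to an axis, a semialgebraic function is piecewise $C^1$ and monotone, with a number of pieces that is bounded uniformly over the lines \citep{dries1998}.
Each coordinate of $Nr$ is thus absolutely continuous on such lines, with uniformly bounded variation, so its partial derivatives have finite expectation.
For standard normal $X$ and absolutely continuous $f$ with $\E|f'(X)|<\infty$, we have $\E Xf(X)=\E f'(X)$ \citep{stein1981}.
Applying this in each coordinate gives (ii).

{\it Proof of} (iii):
Fix $y\in\Omega$.
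A face of the simplex fixes some initial $t_m$ at zero and some final $t_m$ at one.
It splits the other indices into consecutive blocks $B$, each with a free common value $t_B$.
Write $E_B$, $y_B$ and $g_B$ for the sums of $E_m$, $y_m$ and $g_m$ over $B$.
If the minimizer is in the relative interior of the face, then
\begin{equation}\label{eq:foc}
\ip{y_B}{r}=\lambda g_B\qquad\text{for every block }B.
\end{equation}
As the solution of a strictly convex quadratic program, $t$ is continuous and piecewise affine in $\lambda$, with a fixed face on each of finitely many pieces.
Let a dot denote the derivative in $\lambda$ on a piece.
Then $\dot r=\sum_B\dot t_BQy_B$ and $\ip{y_B}{\dot r}=g_B$, so $\|\dot r\|^2=\dot\tau$ and $\ip{r}{\dot r}=\lambda\dot\tau$.
By Cauchy--Schwarz and (i), $\lambda^2\dot\tau\le\|r\|^2\le\lambda\tau$.
Hence $\psi(\lambda)=\tau/\lambda$ is nonincreasing.
As $\E\lambda(\lambda-\gamma)=0$,
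\[
\E[(\lambda-\gamma)\tau\mid y]=\E\big[\lambda(\lambda-\gamma)\{\psi(\lambda)-\psi(\gamma)\}\mid y\big]\le0 .
\]
It follows that $\E\|r\|^2\le\E\lambda\tau\le\gamma\E\tau$.
When $\|y\|^2<\lambda$, \eqref{eq:crit} decreases in every $t_m$, so $t_2=1$ and $\|r\|^2<\lambda\le\lambda\tau$.
This event has positive probability, which makes the first inequality strict. Q.E.D.

\medskip
We next compute the divergence, including the part due to estimating the weights.
Calculations of this kind appear in \cite{hansen2014} and \cite{tibshirani2019}; the terms that come from the shift are what we need here.
Fix $\lambda$, $y\in\Omega$ and a face $F$.
Let $t$, $a$ and $r_F$ be obtained by minimizing over the affine hull of $F$.
They are smooth on $\Omega$ and satisfy \eqref{eq:foc}.
Define
\[
\cY=\spn\{y_B\},\qquad \cZ=(I-\Pi_\cY)U,\qquad z=(I-\Pi_\cY)a,\qquad s_B=\frac{\lambda g_B}{\|y_B\|^2}.
\]
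Since $I-\Pi_\cY$ maps $U$ bijectively onto $\cZ$, there is a unique $h_B\in\cZ$ such that
\begin{equation}\label{eq:h}
\ip{h_B}{u}=\frac{\ip{y_B}{u}}{\|y_B\|^2}\qquad\text{for all }u\in U.
\end{equation}

\begin{lemma}\label{lem:div}
On $\Omega$,
\begin{equation}\label{eq:div}
\dv r_F=\tau-\tr(\Pi_\cZ T)-\sum_B\big\{t_B+s_B+\ip{E_Bz}{h_B}\big\}.
\end{equation}
If $d=1$, $v$ is a unit vector spanning $\cZ$, and $\nu_B=\|E_Bv\|^2$, then
\begin{equation}\label{eq:div1}
\dv r_F=\tau-\ip{v}{Tv}-\sum_B\big\{(1+\nu_B)t_B+(1-\nu_B)s_B\big\}.
\end{equation}
\end{lemma}

{\it Proof}:
Write $r$ for $r_F$.
The differential $dr=T\,dy+\sum_By_B\,dt_B-da$ agrees with $T\,dy$ modulo $\cY+U=\cY\oplus\cZ$.
Its component in that space is determined by $dr\perp U$ and by the derivative of \eqref{eq:foc}, namely $\ip{y_B}{dr}=-\ip{E_Br}{dy}$.
The vectors $f_B=y_B/\|y_B\|^2-h_B$ lie in $\cY\oplus\cZ$, are orthogonal to $U$, and satisfy $\ip{f_B}{y_{B'}}=\delta_{BB'}$.
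The Jacobian is therefore
\begin{equation}\label{eq:jac}
(I-\Pi_\cY-\Pi_\cZ)T-\sum_Bf_B(E_Br)^\top .
\end{equation}
Resolving $E_Br=t_By_B-E_Ba$ along and across $y_B$ gives $E_Br=s_By_B-E_Bz$.
Thus $\ip{f_B}{E_Br}=s_B+\ip{E_Bz}{h_B}$.
Taking the trace, with $\tr(\Pi_\cY T)=\sum_Bt_B$, proves \eqref{eq:div}.

By \eqref{eq:h} and \eqref{eq:foc}, $\ip{h_B}{z}=\ip{h_B}{a}=t_B-s_B$.
If $d=1$, both $z$ and $h_B$ are multiples of $v$, so $\ip{E_Bz}{h_B}=\nu_B(t_B-s_B)$.
This proves \eqref{eq:div1}. Q.E.D.

\medskip
On the set of $y\in\Omega$ whose minimizer is in the relative interior of $F$, we have $r=r_F$.
Their partial derivatives then agree almost everywhere on that set, so the lemma gives $\dv r$.

For the lower bounds, we use the classical device of expanding the risk at distant parameter values \citep[e.g.,][]{berger1976}.
Call a pair $(y,t)$ {\em regular} if
\[
y\in\Omega,\qquad 0=t_1<t_2<\dots<t_M,\qquad \ip{y_m}{QTy}=g_m\quad(m\ge2).
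\]
We do not require $t_M\le1$.
For such a pair, use the notation above with $\lambda=1$ and the blocks $\{2\},\dots,\{M\}$, and set
\begin{equation}\label{eq:Delta}
\Delta=-(2-\gamma)\tau+2\tr(\Pi_\cZ T)+2\sum_{m\ge2}\big\{t_m+s_m+\ip{E_mz}{h_m}\big\}.
\end{equation}
When $d=1$, this is
\begin{equation}\label{eq:Delta1}
\Delta=-(2-\gamma)\tau+2\sum_{m\ge2}\big\{(1+2\nu_m)t_m+(1-\nu_m)s_m\big\}.
\end{equation}

\begin{lemma}\label{lem:far}
If $(y,t)$ is regular, then $A^2D(Ay)\to\Delta\,\E\lambda$ as $A\to\infty$.
\end{lemma}

{\it Proof}:
Let $t^\circ$ and $r^\circ$ be the unconstrained minimizer of \eqref{eq:crit} and its residual when $\lambda=1$.
They are smooth on $\Omega$ and homogeneous of degrees $-2$ and $-1$, and $t^\circ(y)=t$.
Choose $c>0$ small.
On the event $\mathcal E=\{\|\varepsilon\|\le cA,\ \lambda\le cA^2\}$, the point $\lambda t^\circ(Ay+\varepsilon)$ is feasible.
With $J$ the Jacobian of $r^\circ$ at $y$, we then have
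\[
r=\frac\lambda A\,r^\circ(y+\varepsilon/A)=\frac{\lambda}{A}r^\circ(y)+\frac{\lambda}{A^2}J\varepsilon+O\left(\frac{\lambda\|\varepsilon\|^2}{A^3}\right).
\]
The term of order $A^{-1}$ in $\ip{\varepsilon}{r}$ has mean zero on $\mathcal E$, by symmetry.
The contribution of $\mathcal E$ to $A^2D(Ay)$ thus tends to $\|r^\circ(y)\|^2\E\lambda^2-2\tr(J)\E\lambda$.
This equals $\Delta\E\lambda$, by \eqref{eq:div} and $\|r^\circ(y)\|^2=\ip{Ty}{QTy}=\tau$.
By Lemma~\ref{lem:basic}(i), the contribution of $\mathcal E^c$ to $D(Ay)$ is at most $\E[(2k_M\lambda+\|\varepsilon\|^2)1_{\mathcal E^c}]$ in absolute value.
This is $o(A^{-2})$, since $\E\lambda^2<\infty$. Q.E.D.

\subsection{Dominance}
We can now state the exact condition.
Put $g=\min_{1<m<M}g_m$, with $g=\infty$ if $M=2$, and
\[
c_m=\left(2-\gamma-\frac2g\right)(k_M-k_m)-2(M-m)-4,\qquad 1\le m<M .
\]

\begin{theorem}\label{thm:one}
Fix $n$, the dimensions $k_1,\dots,k_M$, and the law of $\lambda$.

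(a) If every $c_m\ge0$, then in every design with $\one\in V_M$, MSA has strictly smaller risk than least squares at every $\mu$.

(b) If some $c_m<0$, there are a design with $\one\in V_M$ and a mean $\mu\in V_M$ at which MSA has strictly larger risk than least squares.
\end{theorem}

For equal groups and $M\ge3$, the condition is $(2-\gamma)g\ge8$.
The threshold is thus eight when the variance is known, or is estimated with divisor $n-k_M+2$.
With the usual divisor it is nine, provided that $n-k_M\ge18$.

For unequal groups, take $\gamma=1$.
If $g\le2$, no size of the last group is enough.
If $g\ge4$, then $c_m$ is nonincreasing in $m$, and the condition reduces to $2/g+6/g_M\le1$:
\[
\begin{array}{l|ccccc}
\text{smallest earlier group, } g & 4&5&6\text{--}7&8\text{--}13&\ge14\\ \hline
\text{required last group, } g_M &12&10&9&8&7
\end{array}
\]

The proof turns on the numbers $s_B$.
Without a shift, $s_B=t_B$, and each block can be treated on its own.
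With a shift, we have only the aggregate bound
\begin{equation}\label{eq:budget}
\sum_Bg_Bs_B=\|\Pi_\cY r\|^2/\lambda\le\tau ,
\end{equation}
which follows from \eqref{eq:foc} and Lemma~\ref{lem:basic}(i).
We maximize the risk formula subject to this bound, and then construct designs that approach the maximum.

\medskip
{\it Proof of} (a):
The inequality $c_{M-1}\ge0$ gives $g>1$ and $(2-\gamma)g_M\ge6$.
All $g_m$ are thus at least two, and the complement of $\Omega$ is null.
By Lemma~\ref{lem:basic}, it suffices to show that $2\dv r\ge\gamma\tau$ almost everywhere.

In \eqref{eq:div1}, put $\nu=\|E_Mv\|^2$ and $g'=\min(g,g_M)$.
Since $t$ is nonnegative and nondecreasing,
\[
\sum_B\nu_Bt_B\le\ip{v}{Tv}\le\nu t_M+(1-\nu)t_{M-1}.
\]
Every block other than $\{M\}$ has $g_B\ge g$, so \eqref{eq:budget} gives
\[
\sum_B(1-\nu_B)s_B\le\nu\sum_{B\ne\{M\}}s_B+(1-\nu)\sum_Bs_B\le\nu\frac\tau g+(1-\nu)\frac\tau{g'} .
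\]
Together with $\sum_Bt_B\le\sum_mt_m$, these yield $2\dv r-\gamma\tau\ge\nu I_1+(1-\nu)I_2$, where
\[
I_1=\Big(2-\gamma-\frac2g\Big)\tau-2\sum_mt_m-4t_M,\qquad
I_2=\Big(2-\gamma-\frac2{g'}\Big)\tau-2\sum_mt_m-4t_{M-1}.
\]
By \eqref{eq:sums}, $I_1=\sum_{m<M}w_mc_m\ge0$.
If $g'=g$, then $I_2\ge I_1$.
Otherwise $g'=g_M$ is the smallest group size, so $\tau\ge g_M\sum_mt_m$.
Using $(2-\gamma)g_M\ge6$, we then have $I_2\ge2\sum_mt_m-4t_{M-1}\ge0$.

\medskip
{\it Proof of} (b):
We choose a regular pair first and the direction of the shift afterwards.
Start from any nested spaces of the given dimensions, and suppose that $g_M\ge2$.
Take $W$ with all weights positive and $\sum_{m<M}w_mc_m<0$, and let $t$ be its cumulative weights.
Choose $s_2,\dots,s_M>0$ with $\sum_mg_ms_m<\tau$.
We can make $\sum_{1<m<M}s_m$ arbitrarily close to $\tau/g$, by concentrating on an index with $g_m=g$.

For $m\ge2$, take $y_m$ in group $m$ with $\|y_m\|^2=g_m/s_m$, and put $y=\sum_{m\ge2}y_m$.
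Take $z$ in group $M$, orthogonal to $y_M$, with $\|z\|^2=\tau-\sum_mg_ms_m$.
Define
\[
r=\sum_{m\ge2}s_my_m-z,\qquad a=Ty-r,\qquad U=\R a .
\]
Then $\ip{y_m}{r}=g_m$ and $\ip{Ty}{r}=\tau=\|r\|^2$.
Hence $a\perp r$ and $r=QTy$.
Moreover, $(I-\Pi_\cY)a=z\ne0$, so $(y,t)$ is regular and $\nu_M=1$.
By \eqref{eq:Delta1},
\[
\Delta=-(2-\gamma)\tau+2\sum_mt_m+4t_M+2\sum_{1<m<M}s_m .
\]
This can be made arbitrarily close to $-\sum_{m<M}w_mc_m>0$.

If $g_M=1$, take $z\in V_1$ instead, and take positive weights with $w_{M-1}$ near one.
Then $\Delta\ge-(2-\gamma)\tau+2\sum_mt_m$, and the right side is close to $\gamma>0$.

In either case, Lemma~\ref{lem:far} gives $D(Ay)>0$ for large $A$.
An orthogonal map of $\R^n$ that carries $\R a$ to $\R\one$ produces the required design. Q.E.D.

\medskip
The excess risk in these examples is small, of order $A^{-2}$.
For $\gamma=1$, $M\ge3$ and equal groups of size $4\le g\le7$, the proof of (a) shows that it never exceeds $(8-g)\sigma^2$.

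\subsection{Two or more shifts}
It is natural to enlarge the shift, for instance by a trend or by seasonal constants.
The step from \eqref{eq:div} to \eqref{eq:div1} used that $h_B$ and $z$ are parallel.
When $d\ge2$, the component of $h_B$ orthogonal to $z$ can be arbitrarily large.

\begin{theorem}\label{thm:two}
Let $M\ge3$, and let $U\subset V_M$ have dimension $d\ge2$. Suppose that

(i) $E_{M-1}$ and $E_M$ are injective on $U$, and

(ii) some $u\in U$ has $P_1u=0$, $E_mu\ne0$ for all $m\ge2$, and $\Pi_UE_Mu\notin\R u$.

\noindent
Then, whatever the law of $\lambda$, $\hat\mu_U$ has strictly larger risk than least squares at some $\mu\in V_M$.

If $g_{M-1},g_M\ge d$, the two conditions hold for almost every $d$-dimensional subspace of $V_M\cap V_1^\perp$.
If also $k_1<d$, they hold for almost every $d$-dimensional subspace of $V_M$.
\end{theorem}

Here, almost every refers to the rotation invariant measure.
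Rotating the design and $U$ together gives examples with $\one\in U$.
For the proof, we find a point at which the criterion is flat in one direction, and show that $\Delta\to\infty$ along nearby regular pairs.

\medskip
{\it Proof. Step 1: the flat point.}
Put $u_m=E_mu$ and $\cY_0=\spn(u_2,\dots,u_M)$.
By (i), $U\cap\cY_0=\R u$.
The positive semidefinite matrix $G=(\ip{u_m}{Qu_l})_{m,l\ge2}$ thus has the constant vectors as its kernel, and the vectors with zero sum as its range.
For $b=(b_2,\dots,b_M)$, define
\[
x=\sum_mb_mu_m,\qquad \phi=Gb,\qquad t_m=\frac{\ip{E_mx}{Qx}}{g_m}=\frac{b_m\phi_m}{g_m}.
\]
We claim that $b$ can be chosen with
\begin{equation}\label{eq:b}
0<t_2<\dots<t_M,\qquad \phi_{M-1}<0<\phi_M,\qquad \Pi_Ux\notin\R u .
\end{equation}
First solve $Gb=(0,\dots,0,-1,1)^\top$.
Then $b_M-b_{M-1}=b^\top Gb>0$.
Add a constant to $b$ so that no coordinate vanishes and $b_{M-1}$ is negative, but so near zero that $0<t_{M-1}<t_M$.
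Next, replace $b$ by $b+\delta b'$, where $(Gb')_m=mg_m/b_m$ for $2\le m\le M-2$.
For these $m$, $t_m=m\delta+O(\delta^2)$, so the first two requirements hold for small $\delta>0$.
They define an open set.
By (ii), the third excludes only a proper linear subspace.
Fix $b$ satisfying \eqref{eq:b}.

\medskip
{\it Step 2: the direction of approach.}
Let $\ell_m=t_m/b_m=\phi_m/g_m$, and define
\[
L=\sum_{m\ge2}\ell_mE_m,\qquad \cZ_0=(I-\Pi_{\cY_0})U,\qquad z_0=(I-\Pi_{\cY_0})\Pi_Ux,
\]
\[
\zeta=(I-P_1)(I-\Pi_{\cZ_0})Lz_0,\qquad \zeta'=(I-\Pi_{\cZ_0})\zeta .
\]
By \eqref{eq:b}, $z_0\ne0$ and $\ell_{M-1}\ne\ell_M$.
Since $Lz_0$, $\cZ_0$ and $V_1$ are orthogonal to $\cY_0$, so is $\zeta$.

For $m\in\{M-1,M\}$, the map $E_m$ is injective on $\cZ_0$.
Indeed, if $u'\in U$ and $E_m(I-\Pi_{\cY_0})u'=0$, then $E_mu'\in\R u_m$, and (i) gives $u'\in\R u$.
Suppose that $\zeta=0$.
Then $E_m(\ell_mz_0-\Pi_{\cZ_0}Lz_0)=0$ for both values of $m$.
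This forces $\ell_{M-1}z_0=\ell_Mz_0$, a contradiction.
Therefore
\begin{equation}\label{eq:zeta}
\ip{Lz_0}{\zeta'}=\|\zeta\|^2>0,
\end{equation}
and in particular $\zeta\notin\cZ_0$.

\medskip
{\it Step 3: the limit.}
For small $\eta>0$, set
\[
x_\eta=\sum_{m\ge2}b_mE_m(u-\eta\zeta),\qquad t_m(\eta)=\frac{\ip{E_mx_\eta}{Qx_\eta}}{g_m},\qquad y=\sum_{m\ge2}\frac{E_mx_\eta}{t_m(\eta)} .
\]
The $t_m(\eta)$ are positive and strictly increasing, $Ty=x_\eta$, and $\ip{y_m}{QTy}=g_m$.
As $\eta\to0$, we have $y_m\to u_m/\ell_m$, $\Pi_\cY\to\Pi_{\cY_0}$ and $z\to z_0$.

Since $u-\eta\zeta\in\cY$, we also have $(I-\Pi_\cY)u/\eta=(I-\Pi_\cY)\zeta\to\zeta$.
Complete $u/\eta$ to a basis of $U$ with $d-1$ fixed vectors.
The images of this basis under $I-\Pi_\cY$ converge to $\zeta$ and a basis of $\cZ_0$, which together are linearly independent.
Hence $y\in\Omega$, and the pair is regular for small $\eta$.

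The vector $\eta h_m$ lies in the span of these images.
By \eqref{eq:h}, its inner product with the first tends to $\ell_m$, and its inner products with the others tend to zero.
Thus $\eta h_m\to\ell_m\zeta'/\|\zeta'\|^2$.
The terms of \eqref{eq:Delta} that do not involve $h_m$ stay bounded, so \eqref{eq:zeta} gives
\[
\eta\Delta\to2\|\zeta\|^2/\|\zeta'\|^2>0 .
\]
Fixing a small $\eta$ and applying Lemma~\ref{lem:far} proves the first assertion.

\medskip
{\it Step 4: almost every shift space.}
Draw $U$ from either invariant distribution in the statement.
Condition (i) holds almost surely, because $g_{M-1},g_M\ge d$.
In both cases $U\cap V_1^\perp\ne\{0\}$.
Draw a uniform unit vector $u$ from this space, and then a uniform unit vector $u'$ from $U\cap u^\perp$.
Their joint law is invariant under orthogonal maps of $V_M$ that fix $V_1$ pointwise.
So $u$ is uniform on the sphere of $V_1^\perp$, and $E_mu\ne0$ for all $m\ge2$ almost surely.
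Given $u$, the vector $(I-P_1)u'$ is nonzero by (i), and has a uniform direction in $V_1^\perp\cap u^\perp$.
Since $E_Mu$ has a nonzero component in that space, $\ip{E_Mu}{u'}\ne0$ almost surely.
This gives (ii). Q.E.D.

\medskip
The obstruction disappears if the shift is not allowed to influence the weights.

\begin{proposition}\label{prop:seq}
Let $U\subset V_M$ have dimension $d$, and let $\hat\mu_0$ be the MMA estimator.
If $(2-\gamma)(k_M-k_m)\ge4(M-m)+2d$ for all $m<M$, then $\hat\mu_0+\Pi_U(Y-\hat\mu_0)$ has strictly smaller risk than least squares at every $\mu$.
\end{proposition}

{\it Proof}:
The residual is $Qr_0$, where $r_0$ is the residual of MMA.
By \eqref{eq:jac} with no shift, the Jacobian of $r_0$ is $T-2\sum_Bt_By_By_B^\top/\|y_B\|^2$.
It is symmetric, with eigenvalues at most $t_M$.
By \eqref{eq:sums},
\[
2\dv(Qr_0)\ge2\tau-4\sum_mt_m-2d\,t_M\ge\gamma\tau .
\]
Since $\|Qr_0\|\le\|r_0\|$, Lemma~\ref{lem:basic} completes the proof. Q.E.D.

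\section{Finite sample comparisons}\label{sec:finite}
The designs in Theorem~\ref{thm:one}(b) were built for the purpose.
We now show that groups of seven also fail in an ordinary setting, where the regressors have mean zero and the intercept enters only the largest model.

\begin{proposition}\label{prop:typical}
Let $M\ge3$, $\gamma\ge1$ and $\one\in V_M$, and let all $g_m\le7$.
Put $q=\|P_{M-1}\one\|^2$, and suppose that $E_m\one\ne0$ for every $m$, $\|P_1\one\|^2\le q/40$, and $q\le n/40$.
Then MSA has strictly larger risk than least squares at some $\mu\in V_M$.
\end{proposition}

Suppose that the first $k_{M-1}$ regressors have independent standard normal entries, like the regressors simulated by \cite{mt2019}, and that $\one\in V_M$.
By rotation invariance, every $E_m\one$ is almost surely nonzero, and the ratios $\|P_1\one\|^2/q$ and $q/n$ have means $k_1/k_{M-1}$ and $k_{M-1}/n$.
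By Markov's inequality, the conditions on the design hold with probability at least
\[
1-40\left(\frac{k_1}{k_{M-1}}+\frac{k_{M-1}}n\right).
\]
This tends to one if $k_1$ is fixed, the groups have at most seven members, and $M$ is of order $n^{1/3}$.

\medskip
{\it Proof}:
Put $a_m=E_m\one$ and $q_m=\|a_m\|^2$, so that $q_M=n-q\ge39q$.
Let $\eta\ge0$.
For $1<m<M$, set $t_m=m\eta$ and $y_m=-b_ma_m$, where $b_m>0$ solves $b_m(1+b_mt_m)q_m=g_m$.
Take $e\perp a_M$ in group $M$ with $\|e\|^2=0.3q$, or $e=0$ if $g_M=1$.
Define
\[
r_1=-a_1,\qquad r_m=t_my_m-a_m\quad(1<m<M),\qquad r_M=e-\frac{a_M}{q_M}\sum_{m<M}\ip{a_m}{r_m},
\]
\[
t_M=\ip{a_M+r_M}{r_M}/g_M,\qquad y_M=(a_M+r_M)/t_M .
\]
With $y=\sum_{m\ge2}y_m$ and $r=\sum_mr_m$, we have $Ty=\one+r$, $r\perp\one$ and $\ip{y_m}{r}=g_m$.
Since $a_1\ne0$, the pair is regular for small $\eta>0$.
The expression \eqref{eq:Delta1} is continuous at $\eta=0$, so it suffices to show that it is positive there.

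At $\eta=0$, we have $s_m=q_m/g_m\ge q_m/7$ and $\nu_m=0$ for $1<m<M$.
Also,
\[
\tau=g_Mt_M=q+q^2/q_M+\|e\|^2\le4q/3 .
\]
If $g_M=1$, then $\Delta\ge-\tau+2t_M>0$.
Otherwise $z=a_1+z_M$, where $z_M$ is the part of $a_M$ orthogonal to $a_M+r_M$, and
\[
\|z_M\|^2=\frac{0.3q}{(1+q/q_M)^2+0.3q/q_M}\ge\frac{11q}{40}\ge11q_1 .
\]
Hence $\nu_M\ge11/12$, and
\[
\Delta\ge-\Big(1-\frac{17}{3g_M}\Big)\tau+\frac27(q-q_1)\ge\Big(-\frac{16}{63}+\frac{39}{140}\Big)q>0 .
\]
Lemma~\ref{lem:far} completes the proof. Q.E.D.

\medskip
Finally, the advantage over MMA seen in the simulations of \cite{mt2019} cannot hold for all means when the regressors are grouped.
Here we do not assume $\one\in V_M$.

\begin{proposition}\label{prop:mma}
Let the variance be known, and let all $g_m\ge2$.
In every design with $\one\notin V_1$, MSA has strictly larger risk than MMA at some $\mu\in V_M$.
\end{proposition}

{\it Proof}:
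For $m\ge2$, choose a nonzero $y_m\perp\one$ in group $m$, with $t_m=g_m/\|y_m\|^2$ strictly increasing.
Take $y=\sum_{m\ge2}y_m$ and $\mu=Ay$.
The pair $(y,t)$ is regular for MMA.

If $\one\in V_M$, it is also regular for MSA, with $z=0$ and $\cZ=\R\one$.
By \eqref{eq:Delta}, the value of $\Delta$ for MSA exceeds that for MMA by $2\ip{\one}{T\one}/n>0$, and Lemma~\ref{lem:far} applies.

If $\one\notin V_M$, we work in $\R^n$ and put $\varepsilon_\perp=(I-P_M)\varepsilon$.
For arbitrary cumulative weights $t$, with $T=\sum_mt_mE_m$, the criterion of MSA is, up to a constant,
\[
A^2\|Ty\|^2+2A\ip{Ty}{T\varepsilon}+\|Q(T\varepsilon+\varepsilon_\perp)\|^2-2\tau .
\]
For fixed $\varepsilon$, comparison with $t=0$ shows that the minimizer has $t_M=O(A^{-2})$.
The estimation error therefore converges to $P_M\varepsilon+\Pi_U\varepsilon_\perp$.
By Fatou's lemma, the lower limit of the risk of MSA is at least $k_M+\|(I-P_M)\one\|^2/n>k_M$.
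The risk of MMA tends to $k_M$, by Lemma~\ref{lem:far}. Q.E.D.

\end{document}
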